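# Can Fixed Neuron Anchors Be Both Lossless and Aligning? Sharp Mask-Ratio Thresholds from Secret Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model fusion averages the weights of separately trained networks, and it relies on their neurons being aligned. Li et al. encourage alignment by freezing a random fraction $\rho$ of the weights at a shared initialization, and they describe this method as lossless. This paper asks whether any mask ratio guarantees both properties. For two-layer networks with $h$ neurons, activation $\xi^k$ and high-dimensional inputs, the answer is no, and there are two different sharp thresholds. The anchored network represents every dense network of width about $\frac{1-k\rho}{k-1}h$, which is optimal, so losslessness ends at $\rho=1/k$. All functionally equal anchored networks are linearly connected if and only if $\rho\ge 1/(k-1)$. Below $1/k$, the neurons can carry secret shares of a dense network and reproduce its loss barriers exactly, at any fixed depth. For ReLU, every positive ratio is aligning, but the best squared error in approximating a single neuron is of order $(\log h)^{-3/2}$, even with trainable output weights and no norm constraints.

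## I. Introduction

Two networks can compute the same function while the average of their weights computes something very different. Linear mode connectivity (LMC) studies this failure, which is commonly attributed to permutations of hidden neurons [1], [2]. TNA-PFN, the method of Li et al. [3], addresses it before training starts. A random fraction $\rho$ of the weights, called anchors, keep their initial values in all runs. The method rests on two expectations: the anchors remove the freedom that causes misalignment, and overparameterization makes up for the frozen weights.

These expectations compete. A network that can compensate for its anchors may be able to do so in several incompatible ways. It is therefore natural to ask for the largest ratio that preserves expressiveness, the smallest ratio that forces alignment, and whether the two ranges overlap. The theory in [3] does not address this, since it concerns networks whose trainable weights are independent random variables.

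This paper determines both ratios, allowing the trainable weights to be arbitrary. For the activation $\xi^k$, under the growth conditions of Section III-A, the answer is as follows.

| Mask ratio | Dense width that can always be represented | Equal functions are always linearly connected |
|---|---|---|
| $0<\rho<\frac1k$ | $\left(\frac{1-k\rho}{k-1}+o(1)\right)h$ | no |
| $\frac1k\le\rho<\frac1{k-1}$ | $0$ | no |
| $\frac1{k-1}\le\rho<1$ | $0$ | yes |

The default ratio $0.4$ of [3] lies in the first row for $k=2$, the second for $k=3$, and the third for $k\ge4$. The contributions are these.

- We find the asymptotically exact cost of anchors in width. The optimal construction is a secret sharing scheme, and it also embeds the loss landscapes of deep dense networks into anchored ones.
- We find the exact threshold for alignment. At and above it, we bound the interpolation error for every pair of anchored networks.
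- For the two-layer ReLU architecture analyzed in [3], we determine the rate at which anchored networks approximate one neuron.

Section III studies expressiveness, Section IV alignment, and Section V ReLU networks. Proofs are in the Appendix.

## II. Related Works

### A. Symmetry Breaking by Fixed Weights

Lim et al. [4] use fixed entries to remove automorphisms of the computation graph. They prove universal approximation when each row has $o(h^{1/4})$ fixed entries. Bürgin et al. [5] show that approximate symmetries can survive on low-dimensional inputs, by analyzing the norm cost of moving a feature from one neuron to another. Here a constant fraction of the weights is frozen and the inputs have full dimension. The equivalences we construct are exact, and they involve many neurons jointly.

### B. Expressiveness of Pruned and Frozen Networks

Gadhikar et al. [6] represent dense networks by randomly pruned ones, using an extra layer and a logarithmic width factor. For one hidden layer, they show that representing one neuron on $\mathbb R^d$ needs width of order at least $\log d$. Yehudai and Shamir [7] and Ghorbani et al. [8] show that a single neuron is hard to approximate when the entire first layer is frozen. He et al. [9] freeze a fraction of whole neurons. Our ReLU lower bound needs only an arbitrarily small constant fraction of frozen entries.

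### C. Tensor Decomposition and Secret Sharing

Polynomial networks correspond to tensor decompositions, and their identifiability has been studied through Kruskal-type criteria [10], [11]. We use the splitting theorem of Lovitz and Petrov [12], together with a dimension count familiar from matrix completion [13]. Derksen [14] used Vandermonde identities to show that Kruskal's bound is sharp.

Our constructions adapt Shamir's secret sharing [15], its packed form [16], and the degree reduction of Ben-Or, Goldwasser and Wigderson [17]. The covering argument behind our alignment theorem follows the idea of Barkol, Ishai and Weinreb [18]: $k$ secrets cannot be multiplied locally if $k$ uninformed coalitions cover all players. The connection with anchors and the resulting thresholds appear to be new.

## III. The Lossless Width of Anchored Networks

### A. Preliminary of Anchored Networks

For $U\in\mathbb R^{h\times d}$ with rows $u_i$, and $v\in\mathbb R^h$, let
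$$f_\theta(x)=\sum_{i=1}^h v_i\,\sigma(u_i^\top x),\qquad \theta=(U,v).$$
The initial weights are independent, with $U^0_{ij}=g_{ij}/\sqrt d$, $g_{ij}\sim N(0,1)$ and $v_i^0\sim N(0,1/h)$. Each weight is frozen independently with a fixed probability $\rho\in(0,1)$, and we put $p=1-\rho$. Parameters are *anchored* if they agree with the initialization on all frozen entries. Write $S_j\subseteq[h]$ for the set of rows frozen in column $j$, and $g_j=(g_{ij})_i$.

Norms of functions are taken in $L^2(N(0,I_d))$. We let $h\to\infty$ with $d=d(h)$. "With high probability" (w.h.p.) refers to the mask and the initialization. The letter $C$ denotes positive constants that do not depend on $h$, $d$ or the weights. Three growth conditions will be used:
$$\text{(A) } \log d=o(h),\qquad \text{(B) } h=o(d),\qquad \text{(C) } h^2\log^3h=o(d).$$
All three hold for $d=h^3$, for example.

**Definition III.1 (Lossless width).** The lossless width $m^*$ is the largest $m$ such that every dense network $\sum_{b=1}^m c_b\sigma(w_b^\top x)$ equals $f_\theta$ for some anchored $\theta$. It is $0$ if no $m\ge1$ qualifies. The anchors are *lossless* if $m^*=\Omega(h)$.

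In [3], "lossless" refers to observed test accuracy. Definition III.1 is a version for expressiveness, and it allows any constant overhead in width.

**Definition III.2 (Aligning anchors).** Let $\theta_\alpha=\alpha\theta+(1-\alpha)\theta'$. The anchors are *aligning* if, for all anchored $\theta,\theta'$ with $f_\theta=f_{\theta'}$, we have $f_{\theta_\alpha}=f_\theta$ for every $\alpha\in[0,1]$.

### B. Anchors as Secret Shares

Assign a point $z_i$ to each anchored neuron and a point $y_b$ to each dense neuron. For input coordinate $j$, choose a polynomial $P_j$ that takes the frozen values at the points $z_i$ with $i\in S_j$, and the dense weights at the points $y_b$. Degree about $\rho h+m$ suffices. Fill column $j$ of $U$ with the values $P_j(z_i)$.

All preactivations are now values of the single polynomial $P_x=\sum_jx_jP_j$. The activation multiplies its degree by $k$. If the result is less than $h$, the next layer can recover the dense activations $P_x(y_b)^k$ by interpolation.

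### C. Theoretical Analysis

A refinement of this scheme is optimal among all choices of the trainable weights.

**Theorem III.3.** *Let $\sigma(\xi)=\xi^k$ with $k\ge2$, and assume (A) and (B). W.h.p.,*
$$m^*=\left(\frac{(1-k\rho)_+}{k-1}+o(1)\right)h,$$
*and $m^*=0$ if $\rho>1/k$. Moreover, for fixed $\varepsilon>0$, every dense network of width at most $(\frac{1-k\rho}{k-1}-\varepsilon)h$ with weights in $[-1,1]$ has an anchored representation with weights bounded by $d^{C}$.*

**Remark III.4.** Without anchors, $m^*=h$. For $k\ge3$, an arbitrarily small fixed ratio therefore costs a factor of at least $k-1$ in width.

The scheme also extends to deep networks, with every layer initialized by Gaussians and masked at ratio $\rho$.

**Theorem III.5.** *Let $\sigma(\xi)=\xi^k$ with $k\ge 2$, assume (A), and fix $L\ge1$ and $\varepsilon>0$. Let $1\le m\le(1/k-\rho-\varepsilon)h$. W.h.p., for every $c\in\mathbb R^m$ there is an affine map $\Phi_c$ with the following property. It sends the weights $W=(W_1,\dots,W_L)$ of $L$ dense hidden layers of width $m$ to an anchored network with $L$ hidden layers of width $h$, and*
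$$f_{\Phi_c(W)}(x)=c^\top\sigma(W_L\cdots\sigma(W_1x))\quad\text{for all }W,x.$$

**Remark III.6.** Affine maps preserve interpolation. Thus every barrier between two such dense networks with the same output vector occurs unchanged between two anchored networks, for every loss and dataset. This includes barriers caused by permuting the dense neurons.

## IV. The Threshold for Neuron Alignment

Alignment does not begin where losslessness ends. It needs a strictly larger ratio.

**Theorem IV.1.** *Let $\sigma(\xi)=\xi^k$ with $k\ge2$.*

*(i) Suppose $\rho<1/(k-1)$ and (A) holds. W.h.p., for every $\varepsilon>0$ there are anchored $\theta,\theta'$ with $f_\theta=f_{\theta'}\ne0$ and $\|f_{\theta_{1/2}}\|\le\varepsilon\|f_\theta\|$.*

*(ii) Suppose $\rho\ge1/(k-1)$ and (C) holds. W.h.p., for every $R\ge1$ and all anchored $\theta,\theta'$ whose rows $u_i,u_i'$ have norm at most $R$,*
$$\sup_{\alpha\in[0,1]}\|f_{\theta_\alpha}-f_\theta\|\le CR^kh^{(k+1)/2}\,\|f_\theta-f_{\theta'}\|.\tag{1}$$
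*In particular, the anchors are aligning.*

**Remark IV.2.** In (i), fusing two perfect models gives essentially the zero predictor. For quadratic networks this is possible at every $\rho<1$.

Part (ii) goes beyond the uniqueness criteria of Kruskal and of Lovitz and Petrov [12, Theorems 1 and 2]. Both require $2h\le k(\operatorname{rank}U-1)+1$. Interpolating the columns as in Section III-B gives anchored matrices of rank at most $(\rho+o(1))h$. Those criteria therefore cannot cover all anchored networks when $\rho<2/k$.

The same proof settles the endpoint $\rho=1/k$ of Theorem III.3. It also shows that diverging weights cannot restore expressiveness in the limit.

**Corollary IV.3.** *Let $\sigma(\xi)=\xi^k$ and $\rho\ge1/k$, assume (C), and draw $w\sim N(0,I_d/d)$ independently. W.h.p., every anchored $\theta$ satisfies $\|f_\theta-(w^\top x)^k\|^2\ge h^{-k}/C$. Hence $m^*=0$.*

## V. Fixed Neuron Anchors in ReLU Networks

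ReLU has Hermite components of arbitrarily high degree, so it behaves like the limit $k\to\infty$, where both thresholds vanish. The remaining question is how much accuracy is lost.

**Theorem V.1.** *Let $\sigma$ be ReLU, fix any $\rho\in(0,1)$, and assume (C). Put $w=(1,\dots,1)/\sqrt d$ and $f^*(x)=\sigma(w^\top x)$. The following hold w.h.p.*

*(i) Inequality (1) holds for any fixed even $k\ge1+1/\rho$, so the anchors are aligning.*

*(ii) For every anchored $U$ and all univariate $\phi_i$ with $\phi_i(u_i^\top x)\in L^2$,*
$$\Big\|\sum_{i=1}^h\phi_i(u_i^\top x)-f^*\Big\|^2\ge\frac1C(\log h)^{-3/2}.$$

*(iii) If the output weights are left trainable, some anchored ReLU network satisfies $\|f_\theta-f^*\|^2\le C(\log h)^{-3/2}$.*

**Remark V.2.** A dense network needs one neuron for this target. In sufficiently high dimension, a network with an anchored first layer needs width $\exp(\Theta(\varepsilon^{-2/3}))$ to reach squared error $\varepsilon$. By (ii), biases, unbounded weights and learned activations do not help.

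## VI. Conclusion

In the high-dimensional two-layer networks studied here, no mask ratio is both lossless and aligning. For degree $k$, the first property ends at $1/k$ and the second begins at $1/(k-1)$. For ReLU, alignment holds at every ratio and approximation converges only logarithmically.

These results describe the whole parameter space. They do not say which solutions SGD selects, so they are compatible with the experiments in [3]. It remains open whether (C) can be weakened to (B), and whether the impossibility results extend to deep networks.

# Appendix

## Appendix A. Proof of Theorem III.3

We use the finite difference identity
$$\sum_{z=0}^{N-1}\lambda_zQ(z)=0\quad\text{if }\deg Q\le N-2,\qquad \lambda_z=(-1)^z\binom{N-1}{z}.\tag{2}$$

**Lemma A.1.** *Suppose that $v$ and each column of $U$ have at most $t$ frozen entries, and that the frozen entries of $v$ are nonzero. Let $m\ge1$ and $h\ge kt+(k-1)m$. For each $c\in\mathbb R^m$ there are an anchored $v$ and an affine map $W\mapsto U(W)$ into anchored matrices such that $v^\top\sigma(U(W)x)=c^\top\sigma(Wx)$.*

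*Proof:* Put $N=h+m\ge k(t+m)$. Each sign occurs at least $\lfloor N/2\rfloor\ge t+m$ times among the $\lambda_z$. We can therefore label the nodes $z_1,\dots,z_h,y_1,\dots,y_m$ so that $\lambda_{z_i}v_i^0>0$ whenever $v_i$ is frozen, and $\lambda_{y_b}c_b\le0$ for all $b$. Set each trainable $v_i$ to $\lambda_{z_i}$, and define
$$s_i=(\lambda_{z_i}/v_i)^{1/k},\qquad\gamma_b=(-c_b/\lambda_{y_b})^{1/k}.$$
Let $P_j$ be the polynomial of degree less than $|S_j|+m$ with
$$s_iP_j(z_i)=U^0_{ij}\ \ (i\in S_j),\qquad P_j(y_b)=\gamma_bW_{bj}\ \ (b\in[m]).$$
The matrix $U_{ij}=s_iP_j(z_i)$ is anchored and affine in $W$. For $P_x=\sum_jx_jP_j$, we have $\deg P_x^k\le k(t+m-1)\le N-2$. By (2),
$$\sum_iv_i(u_i^\top x)^k=\sum_i\lambda_{z_i}P_x(z_i)^k=-\sum_b\lambda_{y_b}P_x(y_b)^k=\sum_bc_b(w_b^\top x)^k.\qquad\square$$

**1) Lower bound on $m^*$.** By Hoeffding's inequality and (A), the lemma applies w.h.p. with $t=(\rho+o(1))h$.

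**2) Size of the weights.** Partition the neurons into blocks with sizes between $h_0$ and $2h_0$, where $h_0=\lceil C\log d\rceil$. For large $C$, w.h.p. every block, of size $n$ say, has at most $(\rho+\varepsilon/4)n$ frozen entries in $v$ and in each column. By the lemma, it can represent at least $(\frac{1-k\rho}{k-1}-\varepsilon)n$ dense neurons. Distribute the target among the blocks, padding with zero neurons.

Each block uses $N=O(\log d)$ nodes, and $1\le|\lambda_z|\le2^N$. Consider a Lagrange basis polynomial whose node has $a$ interpolation nodes on its left and $b$ on its right. On $[0,N]$ it is bounded by $N^{a+b}/(a!\,b!)\le e^{2N}$. W.h.p., also $h^{-3}\le|v_i^0|\le1$ and $|U_{ij}^0|\le1$ for all $i,j$. All the constructed weights are therefore $d^{O(1)}$.

**3) Upper bound on $m^*$.** Put $m=\min(m^*,h)$ and suppose $m\ge1$. The entries of $U^0$ are almost surely algebraically independent over $\mathbb Q$. Choose $w_1,\dots,w_m$ with entries algebraically independent over $\mathbb Q(U^0)$. Some anchored network satisfies
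$$\sum_{i:\,v_i\ne0}v_iu_i^{\otimes k}-\sum_{b=1}^m w_b^{\otimes k}=0.\tag{3}$$

**i) Every subfamily has large rank.** Take $n$ of the $u_i$ and $q$ of the $w_b$, and let $r$ be their rank. The matrix with these rows factors through $\mathbb R^r$, so its entries have transcendence degree at most $r(d+2h)$. W.h.p. every row of $U$ has at least $(\rho-o(1))d$ frozen entries. The matrix thus contains at least $((\rho-o(1))n+q)d$ algebraically independent entries. By (B), uniformly over subfamilies,
$$r\ge(1-\eta)(\rho n+q),\qquad\eta=o(1).\tag{4}$$

**ii) Small subfamilies are independent.** Fix an integer $M$. W.h.p. any $M$ rows of $U$ share at least $M$ frozen columns, since $\rho^Md\gg\log h$. Any family of at most $M$ of the vectors $u_i,w_b$ then has a maximal minor with algebraically independent entries. These vectors are linearly independent, and hence so are their $k$th tensor powers.

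**iii) Splitting.** A family of nonzero tensors is *connected* if no partition into two nonempty parts makes its span a direct sum. The splitting theorem [12, Theorem 4] states that a connected family of at least two product tensors of order $k$ spans a space of dimension at least $1+\sum_{a=1}^k(r_a-1)$. Here $r_a$ is the rank of the $a$th factors.

Divide the terms of (3) into connected components. Their spans form a direct sum, so each component sums to zero. Consider one with $n$ anchored terms, $q$ dense terms and factor rank $r$. By ii), $n+q>M$. The splitting theorem gives $n+q-1\ge1+k(r-1)$, so $kr\le(1+k/M)(n+q)$. With (4), this yields
$$k(\rho n+q)\le\gamma(n+q),\qquad\gamma=\frac{1+k/M}{1-\eta}.$$
Summing over components gives $(k-\gamma)m\le(\gamma-k\rho)_+h$.

Taking $M$ large brings $\gamma$ arbitrarily close to $1$. Thus $m\le(\frac{(1-k\rho)_+}{k-1}+o(1))h<h$, and so $m=m^*$. If $\rho>1/k$, the inequality contradicts $m\ge1$. $\square$

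## Appendix B. Proof of Theorem III.5

W.h.p., the output vector and every column of every layer have at most $t=\lfloor(\rho+\varepsilon)h\rfloor$ frozen entries. Then $h\ge k(t+m)$. Choose distinct nodes $z_1,\dots,z_h,y_1,\dots,y_m$. Let $\Lambda\in\mathbb R^{m\times h}$ map $(Q(z_i))_i$ to $(Q(y_b))_b$ for all polynomials $Q$ of degree less than $h$. Put $\widetilde W_1=W_1$ and $\widetilde W_l=W_l\Lambda$ for $l\ge2$.

For a layer $l<L$, let $P_j$ be the polynomial of least degree that takes the frozen values of column $j$ at the corresponding $z_i$ and has $P_j(y_b)=(\widetilde W_l)_{bj}$. Set $(U_l)_{ij}=P_j(z_i)$. This matrix is anchored and affine in $W_l$.

Let $o_0=x$ and $o_l=\sigma(U_lo_{l-1})$. For $P=\sum_j(o_{l-1})_jP_j$, we have $(o_l)_i=P(z_i)^k$ and $\deg P^k<h$. Hence
$$\Lambda o_l=(P(y_b)^k)_b=\sigma(\widetilde W_lo_{l-1}).$$
By induction, $\Lambda o_l$ is the output of the $l$th dense layer. For the last hidden layer and the output vector, apply Lemma A.1 to $\widetilde W_L$ and $c$. $\square$

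## Appendix C. Proofs of Theorem IV.1, Corollary IV.3 and Theorem V.1(i)

Write $T_k(f)$ for the degree-$k$ Hermite tensor of $f$, normalized so that $\|f\|^2=\sum_k\|T_k(f)\|_F^2$. For a unit vector $u$, we have $T_k(\phi(u^\top x))=\mu_ku^{\otimes k}$, where $\mu_k$ is the normalized Hermite coefficient of $\phi$. For $\phi(\xi)=\xi^k$, $\mu_k=\sqrt{k!}$. For ReLU, $\mu_k=0$ at odd $k\ge3$, and
$$\mu_k^2=\frac{((k-3)!!)^2}{2\pi\,k!}\asymp k^{-5/2}\quad\text{at even }k\ge2.\tag{5}$$

The first lemma passes from the $d$ actual columns to a fresh random column, uniformly over all weights.

**Lemma C.1.** *Assume (C) and let $n\le2h$. Let $(S_j,b_j)_{j\le d}$ be independent copies of any random pair $(S,b)$ with $S\subseteq[n]$ and $b\in\mathbb R^n$. For $A\in\mathbb R^{n\times d}$ and positive definite $B$, put*
$$q(S,b)=\min\{x^\top Bx:(Ax)_l=b_l\text{ for all }l\in S\}\in[0,\infty].$$
*W.h.p., simultaneously for all $A$, $B$ and $r\ge0$,*
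$$\Big|\mathbb P_{S,b}(q(S,b)>r)-\frac1d\#\{j:q(S_j,b_j)>r\}\Big|\le\frac1{\log h}.$$

*Proof:* Let $E_S$ be the diagonal indicator matrix of $S$, and put $G=rAB^{-1}A^\top$. The ellipsoid $\{Ax:x^\top Bx\le r\}$ has support function $\sqrt{y^\top Gy}$. Therefore $q(S,b)\le r$ if and only if $E_S(G-bb^\top)E_S\succeq0$. This holds exactly when the $n$ elementary symmetric functions of the eigenvalues are nonnegative. These functions are polynomials of degree at most $4n$ in $(G,E_S,b)$.

A class with $D$ real parameters, defined by a Boolean formula in $s$ polynomial inequalities of degree at most $\ell$, has VC dimension at most $2D\log_2(8e\ell s)$ [19]. Our class, parameterized by $G$, thus has VC dimension $V=O(h^2\log h)$. The expected uniform deviation is at most $C\sqrt{V/d}$ [20, Section 8.3], which is $o(1/\log h)$. Markov's inequality finishes the proof. $\square$

The second lemma isolates any neuron in two networks at once.

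**Lemma C.2.** *Assume (C), and let $s$ be a fixed positive integer with $\rho\ge1/s$. W.h.p., for all anchored $U,U'$ and every $i\in[h]$, there are vectors $x_1,\dots,x_s$ with $\|x_a\|^2\le Ch$ such that:*

- *$u_i^\top x_a=u_i'^\top x_a=1$ for every $a$;*
- *for each $l\ne i$, some $a$ has $u_l^\top x_a=u_l'^\top x_a=0$.*

*Proof:* Stack $U$ and $U'$ into $A$, and define
$$q(S,g)=\min\{\|x\|^2:u_l^\top x=u_l'^\top x=g_l\text{ for all }l\in S\}.$$
Let $\Pi$ be the orthogonal projection onto the row space of $A$. The vector $\sqrt d\,\Pi e_j$ is feasible for column $j$, so
$$\frac1d\sum_jq(S_j,g_j)\le\operatorname{tr}\Pi\le2h.$$
Put $\delta=1/(6s^2)$ and $r=2h/\delta$. At most a fraction $\delta$ of the columns have $q>r$. Apply Lemma C.1 with $B=I$ and each pair $(S_j,g_j)$ duplicated across the two halves of $A$. For a fresh column $(S,g)$ and large $h$, it gives $\mathbb P(q(S,g)>r)\le2\delta$.

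Condition on $i\in S$, so that $S=J\cup\{i\}$ with $J$ a $\rho$-random subset of $[h]\setminus\{i\}$. The failure probability is then at most $2\delta/\rho\le2s\delta$. Let $g'$ be $g$ with the sign of coordinate $i$ reversed. It has the same law as $g$. If $x$ and $x'$ are feasible for $g$ and $g'$, then $(x-x')/(2g_i)$ is feasible for $e_i$. Since $\mathbb P(|g_i|<\delta)\le\delta$,
$$\mathbb P_J\big(q(J\cup\{i\},e_i)>r/\delta^2\big)\le(4s+1)\delta<1/s.$$

This event is increasing in $J$, so the bound also holds for a $(1/s)$-random subset. Color $[h]\setminus\{i\}$ independently and uniformly with $s$ colors. By a union bound, some coloring has $q(J_a\cup\{i\},e_i)\le r/\delta^2$ for every color class $J_a$. Take the corresponding minimizers. $\square$

**1) Theorem IV.1(i).** Let $I$ consist of the neurons for which both $U_{i1}$ and $v_i$ are trainable. W.h.p., $N=|I|=(p^2+o(1))h$ and
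$$t:=\max_{j\ge2}|S_j\cap I|\le(\rho+o(1))N.$$
Hence $(k-1)t\le N-2$. Index $I$ by $0,\dots,N-1$. Put $P_1=1$. For $j\ge2$, choose $P_j$ of degree at most $t$ with $P_j(i)=U^0_{ij}$ for $i\in S_j\cap I$. With $\lambda_i$ as in (2), set
$$v_i=|\lambda_i|,\qquad u_i=(P_j(i))_j+\tau\operatorname{sign}(\lambda_i)e_1\qquad(i\in I),$$
and leave all other neurons at initialization. This defines an anchored network $\theta(\tau)$ that is affine in $\tau$.

For odd $a$, the coefficient of $\tau^a$ in $f_{\theta(\tau)}(x)$ is
$$\binom ka x_1^a\sum_{i\in I}\lambda_iP_x(i)^{k-a},$$
which vanishes by (2). Thus $f_{\theta(\tau)}=f_{\theta(-\tau)}$. At $x=e_1$, the coefficient of $\tau^2$ is $\binom k2\sum_i|\lambda_i|>0$. So $f_{\theta(\tau)}$ is a nonconstant $L^2$-valued polynomial in $\tau$, and its norm tends to infinity. The midpoint of $\theta(\tau)$ and $\theta(-\tau)$ is always $\theta(0)$. Taking $\tau$ large proves the claim.

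**2) Theorems IV.1(ii) and V.1(i).** Let $\omega$ be the degree of homogeneity of $\sigma$, so $\omega=k$ or $\omega=1$. Put $\tilde v_i=v_i\|u_i\|^{\omega-k}$. Then $T_k(f_\theta)=\mu_k\sum_i\tilde v_iu_i^{\otimes k}$ with $\mu_k\ne0$.

Apply Lemma C.2 with $s=k-1$, and contract $T_k(f_\theta-f_{\theta'})$ with $x_1,\dots,x_{k-1}$. Only neuron $i$ survives, so
$$\|\tilde v_iu_i-\tilde v_i'u_i'\|\le\Delta:=Ch^{(k-1)/2}\|f_\theta-f_{\theta'}\|.$$
W.h.p. the frozen part of every row has squared norm at least $\rho/2$. Restricting to those coordinates gives $|\tilde v_i-\tilde v_i'|\le C\Delta$. The triangle inequality then gives $|\tilde v_i|\,\|u_i-u_i'\|\le CR\Delta$. Since $v_i=\tilde v_i\|u_i\|^{k-\omega}$, it follows that
$$|v_i-v_i'|\le CR^{k-\omega}\Delta,\qquad|v_i|\,\|u_i-u_i'\|\le CR^{k-\omega+1}\Delta.$$
On the ball of radius $R$, the map $u\mapsto\sigma(u^\top x)\in L^2$ is bounded by $CR^\omega$ and is $CR^{\omega-1}$-Lipschitz. Therefore
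$$\|f_{\theta_\alpha}-f_\theta\|\le C\sum_i\big(R^\omega|v_i-v_i'|+R^{\omega-1}|v_i|\,\|u_i-u_i'\|\big)\le ChR^k\Delta,$$
which is (1).

**3) Corollary IV.3.** Regard $w$ as the initial value of an additional row $h+1$, with its own random mask. Appending $w$ to an anchored $U$ gives an anchored matrix of width $h+1$. Lemma C.2, with $U'=U$, $s=k$ and $i=h+1$, gives
$$\Big\langle w^{\otimes k}-\sum_{l\le h}v_lu_l^{\otimes k},\ x_1\otimes\cdots\otimes x_k\Big\rangle=1.$$
The test tensor has squared norm at most $(Ch)^k$, so the Cauchy–Schwarz inequality gives the result. $\square$

## Appendix D. Proof of Theorem V.1(ii) and (iii)

**1) Lower bound.** Put $\epsilon=1/\log h$, and let $S$ be a fresh $\rho$-random subset of $[h]$. We build a tensor that is orthogonal to every $u_l^{\otimes k}$ but correlates with $w^{\otimes k}$.

**i) Passing to a fresh mask.** For positive definite $B$, define
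$$q(S,g)=\min\{x^\top Bx:w^\top x=1,\ u_l^\top x=g_l\text{ for all }l\in S\}.$$
The vector $\sqrt d\,e_j$ is feasible for column $j$. The average of $q$ over the columns is therefore at most $\operatorname{tr}B$.

Apply Lemma C.1, treating $w$ as an extra row that is always constrained to the value $1$. Integrating over $r\in[0,4]$ gives $\mathbb E\min(q(S,g),4)\le\operatorname{tr}B+4\epsilon$, simultaneously for all anchored $U$ and all $B$. By convexity, $q(S,0)\le\frac12(q(S,g)+q(S,-g))$. Also $\min(\frac{a+b}2,2)\le\frac12(\min(a,4)+\min(b,4))$ for $a,b\ge0$. Hence
$$\mathbb E\min(q(S,0),2)\le\operatorname{tr}B+4\epsilon.\tag{6}$$

**ii) Choosing test vectors.** Fix an anchored $U$. Let $\mathcal X$ be the convex set of families $X=(X_S)_{S\subseteq[h]}$ of vectors in $\mathbb R^d$ with
$$u_l^\top X_S=0\ \ (l\in S),\qquad0\le w^\top X_S\le1.$$
Put $F(X,B)=\mathbb E[2w^\top X_S-X_S^\top BX_S]$. Take $X_S$ to be the minimizer defining $q(S,0)$ when $q(S,0)\le2$, and zero otherwise. By (6),
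$$\sup_{X\in\mathcal X}F(X,B)\ge2-\operatorname{tr}B-4\epsilon.$$
This extends to singular $B\succeq0$, because $F(X,B)\ge F(X,B+\eta I)$ for every $\eta>0$.

The function $F$ is continuous, concave in $X$ and affine in $B$. The set $\{B\succeq0:\operatorname{tr}B=1\}$ is compact and convex. The minimax theorem [21] therefore gives one $X\in\mathcal X$ with
$$2\beta-\lambda\ge1-5\epsilon,\qquad\text{where }\beta=\mathbb E\,w^\top X_S,\quad\lambda=\|\mathbb EX_SX_S^\top\|_{\rm op}.$$
Since $\lambda\ge\beta^2$, we have $\beta\ge1-\sqrt{5\epsilon}\ge\sqrt p$ for large $h$. We also have $\beta^2/\lambda\ge2\beta-\lambda\ge1-5\epsilon$.

**iii) Building the test tensor.** Let $J_1,\dots,J_k$ be independent copies of $S$, and let $D$ be the indicator that they cover $[h]$. Define
$$Y_k=\mathbb E[D\,X_{J_1}\otimes\cdots\otimes X_{J_k}].$$
When $D=1$, each $l$ lies in some $J_a$. Thus $\langle Y_k,u_l^{\otimes k}\rangle=0$ for all $l$.

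The operator $\psi\mapsto\mathbb E[\psi(S)X_S]$ from $L^2$ to $\mathbb R^d$ has norm $\sqrt\lambda$. Its $k$th tensor power sends $D$ to $Y_k$, so $\|Y_k\|_F^2\le\lambda^k$. Finally,
$$\langle Y_k,w^{\otimes k}\rangle\ge\beta^k-\mathbb P(D=0)\ge\beta^k-hp^k.$$

Let $K=\lceil2\log(2h)/\log(1/p)\rceil$. For $K\le k\le2K$, we have $hp^k\le p^{k/2}/2\le\beta^k/2$. Consequently,
$$\operatorname{dist}\big(w^{\otimes k},\operatorname{span}\{u_l^{\otimes k}\}_l\big)^2\ge\tfrac14(\beta^2/\lambda)^k\ge\tfrac14(1-5\epsilon)^{2K}\ge1/C.$$
The degree-$k$ Hermite tensor of $\sum_l\phi_l(u_l^\top x)$ lies in this span. By (5), the squared error is at least $C^{-1}\sum_{k=K}^{2K}\mu_k^2$, which has order $(\log h)^{-3/2}$.

**2) Upper bound.**

**i) Extrapolation weights.** Let $K$ now be the largest integer with $(2e/p)^K\le h^{1/4}$. Put $r_a=ap/K$ for $0\le a\le K$. Let $\nu_a$ be the value at $1$ of the Lagrange basis polynomial for $r_a$. Then
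$$\|\nu\|_1\le\sum_{a=0}^K\frac{(K/p)^K}{a!\,(K-a)!}\le(2e/p)^K\le h^{1/4}.$$
The sum $\sum_a\nu_ar_a^k$ equals $1$ for $k\le K$. For $k>K$ it lies in $[0,1]$. Indeed, the divided differences of $\xi^k$ on $[0,1]$ are nonnegative, so every term of Newton's interpolation formula at $1$ is nonnegative, including the remainder.

**ii) The network.** Choose $s_a\in[0,1]$ with $s_ap/\sqrt{\rho+s_a^2p}=r_a$. Form $K+1$ groups of $n=\lfloor h/(K+1)\rfloor$ neurons. In group $a$, set all trainable entries of $u_i$ to $s_a/\sqrt d$, and set $v_i=\nu_a/(n\|u_i\|)$. The remaining neurons receive output weight zero.

Write $\hat u_i=u_i/\|u_i\|$. By Bernstein's inequality and (C), w.h.p. all distinct neurons $i,l$, in groups $a,b$ respectively, satisfy
$$\hat u_i^\top w=r_a+O(1/h),\qquad\hat u_i^\top\hat u_l=r_ar_b+O(1/h).$$

**iii) The error.** For unit vectors $u,u'$, we have $\mathbb E[\sigma(u^\top x)\sigma(u'^\top x)]=\sum_k\mu_k^2(u^\top u')^k$. By (5), this kernel is Lipschitz on $[-1,1]$. Expand the squared error and substitute the inner products above. The diagonal terms change the result by $O(\|\nu\|_1^2/n)$, and all other terms by $O(\|\nu\|_1^2/h)$. Thus
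$$\|f_\theta-f^*\|^2=\sum_k\mu_k^2\Big(1-\sum_a\nu_ar_a^k\Big)^2+O\Big(\frac{\log h}{\sqrt h}\Big)\le\sum_{k>K}\mu_k^2+O\Big(\frac{\log h}{\sqrt h}\Big).$$
Since $K\asymp\log h$, this is at most $C(\log h)^{-3/2}$. $\square$
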